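# From data Gramians to smooth flat outputs of continuous-time LTI systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A staircase reduction turns a Gramian of input–output data into an image representation and a flat output of a minimal linear system. The result is a minimal polynomial basis. We show that the condition number of minimal bases is unbounded near every system with two controllability indices that differ by at least two, and that this difficulty disappears when minimality of the basis is given up. An explicit formula assigns to every controllable pair $(A,B)$ with $n$ states a flat output $h=C_{\rm f}x+D_{\rm f}u$ whose coefficients are $C^\infty$ functions of $(A,B)$. The formula involves no rank decision, and its image matrix has degree at most $n$. After a normalization of time and state, the associated unimodular pencil has condition number $O(n^2)$ on the unit circle. For minimal systems of known order, we obtain an image matrix and a left inverse that depend smoothly on the Gramian, including sufficiently small perturbations of it. We also obtain a smooth deadbeat feedback on the set of all controllable pairs, and exact flat outputs for pointwise controllable systems whose parameters vary slowly in a compact set. With at least $n$ inputs, the polynomials $(s-\lambda)^n$ are the only ones that a continuous feedback can assign to all controllable pairs. Already for two states and two inputs, neither the flat output above nor the deadbeat feedback can be made real analytic.

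**Keywords.** continuous-time fundamental lemma, image representation, flat output, unimodular embedding, deadbeat control, families of linear systems

**MSC codes.** 93B05, 93B25, 93B55, 15A22

## 1. Introduction

The fundamental lemma [22] allows a controllable linear time-invariant (LTI) system to be replaced by one sufficiently rich trajectory. In continuous time, the trajectory can be stored in a Hankel integral operator [6] or in a Gramian of its derivatives [16]. For motion planning one wants more, namely a free signal that parameterizes all trajectories and can be recovered from them. Such a signal is a flat output [7].

Othmane et al. [12] compute a flat output of a single-output system from the Gramian. They use the staircase form [19] and the unimodular embedding of [4], and observe that the final inversion is highly sensitive to noise. Reis, Schmitz, and Worthmann [14] treat general multivariable systems. Their image matrix is a minimal basis, whose column degrees are the controllability indices. These integers are found by rank decisions, and an arbitrarily small perturbation can change them. The mass-spring-damper chain in [14] has indices $(18,2)$, while almost all neighboring systems have indices $(10,10)$. This raises the question whether a flat output can be computed without determining the indices, by one formula that is continuous across their jumps.

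The theory of families of systems, surveyed in [17], contains several negative results in this direction. Controllable pairs with several inputs have no continuous canonical form [10], and their poles cannot in general be assigned continuously [5]. On the positive side, the affine Horrocks theorem of Quillen and Suslin [11] implies that the polynomial kernel of $[\,sI-A\ \ {-B}\,]$ is free over the ring of smooth functions of $(A,B)$. The flat outputs obtained in this way may involve derivatives of the input, and the argument gives neither the degree bound nor the norm bounds proved below. For time-varying systems, flat outputs are constructed in [13] when the coefficients are polynomial and there are at least two inputs. Changing indices are handled in [18] by enlarging the state.

We answer the question affirmatively. The central result (Theorem 3.3) is an explicit smooth solution of
$$AN+BH=I,\qquad N^n=0 \tag{1.1}$$
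on the set of all controllable pairs. It has three consequences.

First, it gives a smooth flat output that is a static function of state and input, and hence an image representation that is a smooth function of the data (Theorem 4.1). The order of the system and a bound on its lag must be known, but no other integer invariant is needed. In normalized coordinates, the construction obeys polynomial bounds that depend only on $n$ (Theorem 6.1).

Second, a deadbeat feedback, which is classically computed from a staircase form [20], can be chosen smoothly on all controllable pairs. With at least $n$ inputs, this is the only case of continuous pole assignment, up to a real shift (Theorem 5.1).

Third, the construction extends to slowly varying parameters, even when they cross points where the indices change (Theorem 5.3).

The main tool is a smooth projection of a matrix onto a nearby nilpotent matrix (Lemma 3.2). It uses a Gramian renorming that goes back to Rota [15]. Related models underlie the nilpotent approximation of quasinilpotent operators in [2]. The Stein equation that then produces (1.1) is of the kind used to define local charts for inner functions in [1].

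Section 2 states the problem and shows that minimal bases cannot solve it. Section 3 solves (1.1), and Section 4 applies the solution to data. Section 5 treats parameter-dependent systems, and Section 6 discusses conditioning.

**Notation.** We write $\operatorname{col}$ for vertical stacking, $\partial=\mathrm d/\mathrm dt$, and $\Lambda_k(f)=\operatorname{col}(f,\dots,f^{(k-1)})$. Derivatives of nonsmooth functions are distributional. The spectral norm, spectral radius, and pseudoinverse of $F$ are $\|F\|$, $\rho(F)$, and $F^+$. For a polynomial matrix, $\|F\|_\infty=\max_{|z|=1}\|F(z)\|$. Smooth means $C^\infty$, and for polynomial matrices it refers to the coefficients. The open set of controllable pairs in $\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ is $\Sigma_{n,m}$, where $n,m\ge1$.

## 2. Fundamental lemma and problem statement

On a bounded open interval $\mathcal I$, consider a controllable and observable system
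$$\dot x=Ax+Bu,\qquad y=Cx+Du \tag{2.1}$$
with $n$ states, $m$ inputs, and $p$ outputs. Its behavior $\mathfrak B$ consists of all $w=\operatorname{col}(y,u)\in L^2$ that satisfy (2.1) for some $x\in H^1$. Its controllability indices $\nu_1,\dots,\nu_m\ge0$ sum to $n$.

Let $\mathcal O_k=\operatorname{col}(C,CA,\dots,CA^{k-1})$. Let $\mathcal T_k$ be the lower triangular block Toeplitz matrix with first block column $\operatorname{col}(D,CB,\dots,CA^{k-2}B)$. We fix $L\ge2$ and assume that $\mathcal O_{L-1}$ has full column rank. We call
$$\Gamma=\int_{\mathcal I}\begin{bmatrix}\Lambda_L(y)\\ \Lambda_L(u)\end{bmatrix}\begin{bmatrix}\Lambda_L(y)\\ \Lambda_L(u)\end{bmatrix}^{\!\top}\mathrm dt$$
an *exact Gramian* if $(y,u)$ is a trajectory of such a system and $u$ is persistently exciting of order $L+n$. The latter means that $u\in H^{L+n-1}$ and that the components of $\Lambda_{L+n}(u)$ are linearly independent. We use the fundamental lemma in the following form.

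**Lemma 2.1** ([16, Prop. 21 and Thm. 22]; see also [14, Sec. 3]). *An exact Gramian has rank $n+Lm$, and*
$$\operatorname{im}\Gamma=\operatorname{im}\begin{bmatrix}\mathcal O_L&\mathcal T_L\\0&I_{Lm}\end{bmatrix}.$$

Polynomial matrices $M\in\mathbb R[s]^{(p+m)\times m}$ and $P\in\mathbb R[s]^{m\times(p+m)}$ form a *flat pair* of $\mathfrak B$ if
$$PM=I_m,\qquad \mathfrak B=\{w\in L^2\mid w=M(\partial)h\text{ for some }h\in L^2(\mathcal I,\mathbb R^m)\}.$$
The flat output is then $h=P(\partial)w$. The columns of $M$ form a polynomial basis of the graph of the transfer function. The minimal indices of this rational subspace are the $\nu_j$. Thus the ordered column degrees of any polynomial basis are at least the ordered $\nu_j$, with equality exactly for minimal bases [8]. The matrix computed in [14] is a minimal basis.

**Proposition 2.2.** *Let $\Gamma$ be an exact Gramian of a system with $\max_j\nu_j-\min_j\nu_j\ge2$. There are exact Gramians $\Gamma_k\to\Gamma$ such that*
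$$\|M_k\|_\infty\|P_k\|_\infty\to\infty$$
*whenever $(M_k,P_k)$ is a flat pair of the system generating $\Gamma_k$ and $M_k$ is a minimal basis.*

*Proof.* For a dense set of pairs, the first $n$ columns of $[\,B\ \ AB\ \cdots\,]$ are independent. All these pairs have the same indices $\bar\nu_j$, which differ by at most one. Choose such pairs $(A_k,B_k)\to(A,B)$, and keep $C$, $D$, the input, and the initial state fixed. For large $k$ the resulting Gramians are exact, and they converge to $\Gamma$.

Suppose that $\|M_k\|_\infty\|P_k\|_\infty$ is bounded along a subsequence. Order the columns of $M_k$ by degree, scale so that $\|M_k\|_\infty=1$, and pass to a limit $M_*$. The smallest singular value of $M_k(1)$ is at least $1/\|P_k\|_\infty$, so $M_*(1)$ has full column rank. The transfer functions converge, so $M_*$ is a polynomial basis of the graph of the limiting transfer function. Its column degrees are at most $\bar\nu_j$. Since $\sum\bar\nu_j=\sum\nu_j$, the two lists of indices coincide, a contradiction. ∎

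For example, let $\dot x_1=x_2+\varepsilon u_2$, $\dot x_2=u_1$, and $y=x$. For $\varepsilon\ne0$, the flat output of a minimal basis is $x$, up to a constant transformation, and $u_2=(\dot x_1-x_2)/\varepsilon$. Yet the system remains controllable at $\varepsilon=0$.

**Problem statement.** Given $n$, $m$, $p$, and $L$, we look for a single smooth map $\Gamma\mapsto(M,P)$ that is defined near all exact Gramians and returns a flat pair on exact data. By Proposition 2.2, such a map cannot always return minimal bases when $n,m\ge2$.

## 3. Smooth embedding of the controllability pencil

### 3.1. Reduction to a nilpotent right inverse

We first show that a solution of (1.1) gives a flat output.

**Lemma 3.1.** *Let $(N,H)$ satisfy (1.1), and let $c\in\mathbb R$ not be an eigenvalue of $A$. Put*
$$R(s)=(I-sN)^{-1}=\sum_{k=0}^{n-1}s^kN^k,\qquad G=(cI-A)^{-1}B,$$
$$C_{\rm f}=HR(c)(cI-A),\qquad D_{\rm f}=I-HR(c)B,$$
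$$X(s)=G+(s-c)NR(s)G,\qquad U(s)=I+(s-c)HR(s)G.$$
*Then $\deg X\le n-1$, $\deg U\le n$, and*
$$\mathcal U(s):=\begin{bmatrix}sI-A&-B\\C_{\rm f}&D_{\rm f}\end{bmatrix}\quad\text{satisfies}\quad \mathcal U(s)^{-1}=\begin{bmatrix}-NR(s)&X(s)\\-HR(s)&U(s)\end{bmatrix}. \tag{3.1}$$

*Proof.* By (1.1), $(sI-A)N-BH=sN-I$. Hence $C_{\rm f}N+D_{\rm f}H=H+HR(c)(cN-I)=0$. Moreover, $(sI-A)G-B=(s-c)G$ and $C_{\rm f}G+D_{\rm f}=I$. Therefore
$$\mathcal U(s)\begin{bmatrix}N&G\\H&I\end{bmatrix}=\begin{bmatrix}sN-I&(s-c)G\\0&I\end{bmatrix}. \tag{3.2}$$
Inverting the right-hand side gives (3.1). The degree bounds follow from $N^n=0$. ∎

In particular, $\mathcal U$ is unimodular, and for distributions $x,u,h$,
$$\dot x=Ax+Bu,\quad h=C_{\rm f}x+D_{\rm f}u\qquad\Longleftrightarrow\qquad x=X(\partial)h,\quad u=U(\partial)h. \tag{3.3}$$

### 3.2. Smooth truncation to a nilpotent matrix

If $AA^\top+BB^\top=I$, then $(A^\top,B^\top)$ solves the linear equation in (1.1). If also $\rho(A)$ is small, then $A^\top$ is close to a nilpotent matrix, as one sees by deleting the diagonal of a complex Schur form. Schur forms do not depend continuously on the matrix, so we need a different truncation.

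Fix a smooth probability density $\mu$ supported in $[3/2,2]$, and set
$$\varphi(r)=\int\max\{0,\,1-b^2/r^2\}\,\mu(b)\,\mathrm db,\qquad r>0.$$
Thus $\varphi(r)=0$ for $r\le3/2$. Let $V$ be symmetric positive definite and write $V=Q\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)Q^\top$, with $Q$ orthogonal and $0<\sigma_1\le\dots\le\sigma_n$. For $F\in\mathbb R^{n\times n}$, define
$$\mathcal N(V,F)=Q\,\big[\varphi(\sigma_j/\sigma_i)\,(Q^\top FQ)_{ij}\big]_{i,j=1}^n\,Q^\top. \tag{3.4}$$

**Lemma 3.2.** *The matrix $\mathcal N(V,F)$ is nilpotent and independent of the choice of $Q$. The map $\mathcal N$ is smooth, commutes with simultaneous orthogonal similarity, and satisfies*
$$\|\mathcal N(V,F)-F\|\le2\,\|V^{1/2}FV^{-1/2}\|.$$

*Proof.* The middle factor in (3.4) is strictly upper triangular, which gives nilpotency.

Put $S=V^{1/2}FV^{-1/2}$. In the eigenbasis of $V$, the $(i,j)$ entry of $F-\mathcal N(V,F)$ is $r(1-\varphi(r))S_{ij}$, where $r=\sigma_j/\sigma_i$. Since $e^{-|x|}=\int_{\mathbb R}e^{\mathrm ix\xi}\,\mathrm d\xi/(\pi(1+\xi^2))$, we have
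$$r(1-\varphi(r))=\int b\,e^{-|\log(r/b)|}\mu(b)\,\mathrm db=\int_{\mathbb R}r^{\mathrm i\xi}\,\omega(\xi)\,\mathrm d\xi,\qquad \omega(\xi):=\frac{\int b^{1-\mathrm i\xi}\mu(b)\,\mathrm db}{\pi(1+\xi^2)}.$$
Consequently,
$$\mathcal N(V,F)=F-\int_{\mathbb R}V^{-\mathrm i\xi/2}\,S\,V^{\mathrm i\xi/2}\,\omega(\xi)\,\mathrm d\xi. \tag{3.5}$$
This expression does not involve $Q$ and commutes with orthogonal similarity. The matrices $V^{\mathrm i\xi/2}$ are unitary and $\int|\omega|\le2$, which proves the estimate.

The matrices $S$ and $\log V$ are smooth in $(V,F)$. By Duhamel's formula, the $k$th derivative of $\exp(\tfrac{\mathrm i\xi}2\log V)$ with respect to the symmetric matrix $\log V$ has norm at most $|\xi/2|^k$. The numerator of $\omega$ is the Fourier transform of a smooth, compactly supported function of $\log b$, so $\omega$ decays faster than any power. Hence (3.5) may be differentiated under the integral arbitrarily often. ∎

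### 3.3. Construction of the embedding

The next algorithm uses controllability Gramians on two time scales. The first normalizes the pair, and the second determines the truncation.

**Algorithm 1: Smooth nilpotent right inverse.** Given $(A,B)\in\Sigma_{n,m}$, put $\tau=5n$ and take $c>\tau\rho(A)$.

1. Solve $c^2W-AWA^\top=BB^\top$. Set $\hat A=c^{-1}W^{-1/2}AW^{1/2}$ and $\hat B=c^{-1}W^{-1/2}B$.
2. Solve $V-\tau^2\hat AV\hat A^\top=\hat B\hat B^\top$. Set $N_0=\mathcal N(V,\hat A^\top)$.
3. Form $Y=\sum_{k=0}^{n-1}\hat A^k\hat B\hat B^\top N_0^k$. Set $\hat N=YN_0Y^{-1}$ and $\hat H=\hat B^\top Y^{-1}$.
4. Return $N=c^{-1}W^{1/2}\hat NW^{-1/2}$ and $H=c^{-1}\hat HW^{-1/2}$.

If $\det(sI-A)=s^n+\sum_{k<n}a_ks^k$, then $\rho(A)\le(1+\sum_ka_k^2)^{1/2}$ by the Carmichael–Mason root bound. Hence
$$c(A)=10n\Big(1+\sum_{k<n}a_k^2\Big)^{1/2} \tag{3.6}$$
is an admissible choice of $c$ that is smooth and invariant under similarity. We use it in Sections 4 and 5.

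**Theorem 3.3 (Smooth flat output).** *Algorithm 1 is well defined for all $(A,B)\in\Sigma_{n,m}$ and $c>5n\rho(A)$. Its output solves (1.1) and is smooth in $(A,B,c)$. Replacing $(A,B)$ by $(TAT^{-1},TB)$ replaces $(N,H)$ by $(TNT^{-1},HT^{-1})$.*

*In particular, with $c=c(A)$, the matrices $C_{\rm f}$, $D_{\rm f}$, $X$, $U$ of Lemma 3.1 are smooth on all of $\Sigma_{n,m}$, and $h=C_{\rm f}x+D_{\rm f}u$ is a flat output that does not depend on the state coordinates.*

*Proof.* Since $\rho(A)<c$ and $\tau\rho(\hat A)<1$, the two Stein equations have the unique solutions
$$W=\sum_{k\ge0}c^{-2k-2}A^kBB^\top(A^\top)^k,\qquad V=\sum_{k\ge0}\tau^{2k}\hat A^k\hat B\hat B^\top(\hat A^\top)^k.$$
Both are positive definite by controllability. The first equation gives
$$\hat A\hat A^\top+\hat B\hat B^\top=I, \tag{3.7}$$
so $\|\hat A\|\le1$. The second gives $\tau^2\hat AV\hat A^\top\preceq V$, that is, $\|V^{1/2}\hat A^\top V^{-1/2}\|\le1/\tau$. By Lemma 3.2, $N_0^n=0$ and
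$$E:=N_0-\hat A^\top\quad\text{satisfies}\quad\|E\|\le\eta:=\frac2{5n}.$$
Thus $\|N_0\|\le1+\eta$, and
$$\eta\sum_{k=0}^{n-1}\|N_0\|^k\le(1+\eta)^n-1\le e^{2/5}-1<\tfrac12. \tag{3.8}$$

Because $N_0^n=0$, the matrix $Y$ satisfies
$$Y=\hat AYN_0+\hat B\hat B^\top. \tag{3.9}$$
Together with (3.7), this gives $Y-I=\hat A(Y-I)N_0+\hat AE$. Iterating and using (3.8), we obtain
$$Y-I=\sum_{k=0}^{n-1}\hat A^{k+1}EN_0^k,\qquad\|Y-I\|<\tfrac12. \tag{3.10}$$
So $Y$ is invertible. Multiplying (3.9) by $Y^{-1}$ from the right yields $\hat A\hat N+\hat B\hat H=I$, and step 4 turns this into $AN+BH=I$. The matrix $N$ is similar to $N_0/c$ and therefore nilpotent.

Every step is smooth. It either solves a nonsingular linear system, takes the square root of a positive definite matrix, multiplies matrices, or applies $\mathcal N$.

Finally, the pair $(TAT^{-1},TB)$ has the Gramian $W'=TWT^\top$, and $Q=(W')^{-1/2}TW^{1/2}$ is orthogonal. Its normalized pair is $(Q\hat AQ^\top,Q\hat B)$. By Lemma 3.2, the matrices $V$, $N_0$, $Y$, and $\hat N$ are conjugated by $Q$, and $\hat H$ becomes $\hat HQ^\top$. Since $(W')^{1/2}Q=TW^{1/2}$, the transformation rule follows. Consequently $C_{\rm f}$ becomes $C_{\rm f}T^{-1}$ and $X$ becomes $TX$, while $D_{\rm f}$ and $U$ are unchanged. Flatness is (3.3). ∎

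## 4. Data-driven image representation

A realization cannot in general be chosen continuously as a function of the behavior [10]. Since Theorem 3.3 is independent of the state coordinates, local realizations suffice. Steps 1–3 below adapt the subspace method of [21] to the Gramian.

**Algorithm 2: Flat pair from a perturbed Gramian.** Given $n$ and a symmetric matrix $\tilde\Gamma$ of size $L(p+m)$:

1. Let $Z=\operatorname{col}(Z_y,Z_u)$, with $Z_u$ having $Lm$ rows, be an orthonormal basis of the spectral subspace of the $n+Lm$ largest eigenvalues. Put $O=Z_yZ_0$, where $Z_0$ is an orthonormal basis of $\ker Z_u$.
2. Let $C$ be the first block row of $O$. Put $A=O_\uparrow^+O_\downarrow$, where $O_\uparrow$ and $O_\downarrow$ consist of the first and the last $L-1$ block rows of $O$.
3. With $A$ and $C$ fixed, find $(B,D)$ from the linear least squares problem
$$\min_{B,D}\big\|(I-OO^\top)(\mathcal T_L-Z_yZ_u^+)\big\|_{\rm F}.$$
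4. Apply Algorithm 1 with (3.6), and then Lemma 3.1. With $e(s)=\operatorname{col}(1,s,\dots,s^{L-2})$, return
$$M=\begin{bmatrix}CX+DU\\U\end{bmatrix},\qquad P=C_{\rm f}\,\mathcal O_{L-1}^+\big[\,e\otimes I_p\quad-\mathcal T_{L-1}(e\otimes I_m)\,\big]+[\,0\quad D_{\rm f}\,].$$

Here $\mathcal O_k$ and $\mathcal T_k$ refer to the computed realization. Let $\mathcal G$ be the set of all $\tilde\Gamma$ for which these steps are nondegenerate. This means that the selected eigenvalues are separated from the others, $Z_u$ has full row rank, $O_\uparrow$ and $\mathcal O_{L-1}$ have full column rank, the least squares solution is unique, and $(A,B)$ is controllable.

**Theorem 4.1 (Smooth data-driven image representation).** *Fix $n$, $m$, $p$, and $L$. The set $\mathcal G$ is open and contains every exact Gramian. On $\mathcal G$, the output of Algorithm 2 is independent of the chosen bases and has the following properties.*

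1. *The map $\tilde\Gamma\mapsto(M,P)$ is smooth, with $\deg M\le n$ and $\deg P\le L-2$.*
2. *The pair $(M,P)$ is a flat pair of the computed system, which is minimal of order $n$. For an exact Gramian, this system has the behavior that generated the data.*
3. *For every compact set $\mathcal K$ of exact Gramians there are $\delta,\kappa>0$ with the following property. If $\Gamma\in\mathcal K$ and $\tilde\Gamma$ is symmetric with $\|\tilde\Gamma-\Gamma\|\le\delta$, then $\tilde\Gamma\in\mathcal G$ and*
$$\|M(\tilde\Gamma)-M(\Gamma)\|_\infty+\|P(\tilde\Gamma)-P(\Gamma)\|_\infty\le\kappa\,\|\tilde\Gamma-\Gamma\|.$$

*Proof.* Near a point of $\mathcal G$, the bases $Z$ and $Z_0$ can be chosen smoothly. The realization $(A,B,C,D)$ is then smooth, and all nondegeneracy conditions persist. Hence $\mathcal G$ is open. Other bases leave $Z_yZ_u^+$ unchanged and multiply $O$ from the right by an orthogonal matrix, so they give a similar realization. A similarity $T$ replaces $\mathcal O_{L-1}^+$ by $T\mathcal O_{L-1}^+$. By Theorem 3.3, it therefore leaves $M$ and $P$ unchanged. This proves independence of the bases and assertion 1.

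Now let $\tilde\Gamma$ be exact. By Lemma 2.1, the selected eigenvalues are the positive ones, $Z_u$ has full row rank, and $O$ is an orthonormal basis of the range of the true $\mathcal O_L$. Choose the coordinates of the true system so that $O=\mathcal O_L$. Then step 2 returns the true $A$ and $C$. The columns of $\operatorname{col}(Z_yZ_u^+,I)$ lie in $\operatorname{im}\tilde\Gamma$, so the true $(B,D)$ has residual zero in step 3.

For uniqueness in step 3, suppose that some $(B,D)$ satisfies $\operatorname{im}\mathcal T_L\subseteq\operatorname{im}\mathcal O_L$. Put $g_0=D$ and $g_k=CA^{k-1}B$. The block columns of $\mathcal T_L$ are $\operatorname{col}(0,\dots,0,g_0,\dots,g_k)$ for $0\le k<L$. A vector in $\operatorname{im}\mathcal O_L$ whose first $L-1$ blocks vanish is zero, because $\mathcal O_{L-1}$ is injective. By induction, $g_0=\dots=g_{L-1}=0$. Thus $D=0$ and $\mathcal O_{L-1}B=0$, so $B=0$. Hence $\tilde\Gamma\in\mathcal G$, and the true system is recovered.

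Next consider any $\tilde\Gamma\in\mathcal G$, and put $M_y=CX+DU$. The identity $sX=AX+BU$ gives
$$(e\otimes I_p)M_y=\mathcal O_{L-1}X+\mathcal T_{L-1}(e\otimes I_m)U.$$
Therefore $PM=C_{\rm f}X+D_{\rm f}U=I$. If $w$ is a trajectory with state $x$, then $h=C_{\rm f}x+D_{\rm f}u$ lies in $L^2$, and $w=M(\partial)h$ by (3.3). Conversely, let $\operatorname{col}(y,u)=M(\partial)h\in L^2$. Then $x=X(\partial)h$ solves (2.1) in distributions, and variation of constants shows $x\in H^1$. This proves assertion 2.

For assertion 3, choose a closed $\delta$-neighborhood of $\mathcal K$ inside $\mathcal G$ and apply the mean value theorem. ∎

**Remark 4.2.** The set $\mathcal K$ may contain systems with different controllability indices, such as the sequence in Proposition 2.2 together with its limit. The bound $\deg M\le n$ is the best one valid for all systems, since the indices may be $(n,0,\dots,0)$.

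## 5. Parameter-dependent systems

### 5.1. Deadbeat feedback and pole assignment

We call a monic polynomial $\chi\in\mathbb R[s]$ of degree $n$ *continuously assignable* if some continuous map $K:\Sigma_{n,m}\to\mathbb R^{m\times n}$ satisfies $\det(sI-A-BK(A,B))=\chi(s)$ on all of $\Sigma_{n,m}$. The families used for the negative results below are modeled on the counterexample in [5].

**Theorem 5.1.**

1. *For all $n,m\ge1$ and $\lambda\in\mathbb R$, the polynomial $(s-\lambda)^n$ is assigned by a smooth map $K$ on $\Sigma_{n,m}$.*
2. *If $m\ge n$, no other polynomial is continuously assignable.*

*Proof.* 1. Replacing $A$ by $A-\lambda I$, we may assume $\lambda=0$. We first make $A$ invertible by Bass's method [3]. Let $c=c(A)$. The equation
$$(A+cI)W_0+W_0(A+cI)^\top=2BB^\top$$
has a unique solution, which is smooth in $(A,B)$ and positive definite. The matrix $A_0=A-BB^\top W_0^{-1}$ satisfies $(A_0+cI)W_0+W_0(A_0+cI)^\top=0$. Its eigenvalues thus have real part $-c$, and $A_0$ is invertible.

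By the Hautus test, $(A_0^{-1},A_0^{-1}B)$ is controllable. Theorem 3.3 gives smooth $N,H$ with $N^n=0$ and $A_0^{-1}N+A_0^{-1}BH=I$. This means $N=A_0-BH$, so $K=-B^\top W_0^{-1}-H$ has the required property.

2. Let $K$ assign $\chi$, and let $\mathcal X$ be the set of real matrices with characteristic polynomial $\chi$. Choose $F_0\in\mathcal X$ such that $(F_0,e_1)$ is controllable. For $a\in[0,1]$ and $Q\in\mathrm O(n)$, put
$$A=aQF_0Q^\top,\qquad B=\big[\,aQe_1e_1^\top Q^\top+(1-a)I\quad0\,\big].$$
For $a<1$ the matrix $B$ has rank $n$, so all these pairs are controllable. At $a=0$ the pair does not depend on $Q$. At $a=1$ we have $A+BK=Q(F_0+e_1k^\top)Q^\top$ for some vector $k$, and uniqueness in single-input pole assignment forces $k=0$. Thus $A+BK$ is a homotopy in $\mathcal X$ between $Q\mapsto QF_0Q^\top$ and a constant map.

Suppose that $\chi=\chi_1\chi_2$ with coprime, nonconstant real factors. Then $F\mapsto\ker\chi_1(F)$ maps $\mathcal X$ continuously to the Grassmannian of subspaces of dimension $\deg\chi_1$. So the fiber bundle projection $Q\mapsto Q\ker\chi_1(F_0)$ from $\mathrm{SO}(n)$ onto this Grassmannian is null-homotopic. Lifting the homotopy deforms the identity of $\mathrm{SO}(n)$ into a map with values in one fiber. That map is not surjective and has degree zero modulo two, a contradiction.

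Suppose that $\chi=((s-\lambda)(s-\bar\lambda))^{n/2}$ with $\lambda\notin\mathbb R$. For $F\in\mathcal X$, the map $v\mapsto\operatorname{Re}v$ is a real isomorphism from the complex space $\ker(F-\lambda I)^{n/2}$ onto $\mathbb R^n$. It gives $\mathbb R^n$ an orientation that depends continuously on $F$. Conjugating $F_0$ by an orthogonal matrix of determinant $-1$ reverses this orientation, although the homotopy connects the two matrices in $\mathcal X$. This is again a contradiction.

Only the polynomials $(s-\lambda)^n$ with real $\lambda$ remain. ∎

The cutoff $\varphi$ is smooth but not analytic. This feature cannot be removed.

**Proposition 5.2.** *The pairs*
$$A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B(\theta)=\begin{bmatrix}1+\theta_1&\theta_2\\\theta_2&1-\theta_1\end{bmatrix},\qquad\theta\in\mathbb R^2,$$
*are controllable. No real analytic matrices $C_{\rm f}(\theta),D_{\rm f}(\theta)$ make $\mathcal U$ unimodular for all $\theta$, and no real analytic $K(\theta)$ makes $A+BK$ nilpotent for all $\theta$.*

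*Proof.* Controllability holds because $B\ne0$ and $A$ has no real eigenvector. At $\theta=(\cos\alpha,\sin\alpha)$ we have $B=2bb^\top$, where $b=\operatorname{col}(\cos\frac\alpha2,\sin\frac\alpha2)$.

Suppose that $C_{\rm f},D_{\rm f}$ exist, and let $-\operatorname{col}(N,H)$ be the first block column of $\mathcal U(0)^{-1}$. Then $AN+BH=I$ and $\det\mathcal U(s)=\det\mathcal U(0)\det(I-sN)$, so $N$ is nilpotent. On the unit circle, $Nv=0$ implies $v=BHv$, and hence $\ker N=\mathbb Rb$. If instead $K$ exists, put $N=A+BK$. Then $\ker N=\mathbb RA^{-1}b$ on the unit circle. In both cases $N$ is analytic, $\det N\equiv0$, and the line $\ker N$ turns by $\pi$ along the circle.

Some row of $N$ is not identically zero. Near any point, write this row as $f\cdot(f_1,f_2)$ with coprime analytic germs $f_1,f_2$. Coprime germs in two variables have no common zero in a punctured neighborhood. The vector field $\operatorname{col}(f_2,-f_1)$ lies in $\ker N$ on a dense set, and hence throughout the neighborhood. So the line field $\ker N$ extends continuously from $\{N\ne0\}$ to the closed unit disc minus finitely many interior points. Around each of these points it is spanned by a nonvanishing vector field, and turns by a multiple of $2\pi$. Its rotation along the unit circle is the sum of these rotations and cannot equal $\pi$. ∎

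### 5.2. Slowly varying parameters

When the parameter depends on time, its derivatives must enter the flat output. Some restriction on them is necessary. With $A$ from Proposition 5.2 and $B(\theta)=e^{A\theta}e_1$, every frozen pair is controllable, but the system with $\theta(t)=t$ is not.

**Theorem 5.3.** *Let $\Theta\subseteq\mathbb R^d$ be open, let $(A,B):\Theta\to\Sigma_{n,m}$ be smooth, and let $\mathcal K\subset\Theta$ be compact. There are $\delta>0$ and smooth matrix functions $C_{\rm f},D_{\rm f}$ of the jet $\Lambda_{n+1}(\theta)$ with the following property. If $\theta:\mathcal I\to\mathcal K$ is smooth and $\|\theta^{(k)}(t)\|\le\delta$ for all $t$ and $1\le k\le n$, then*
$$\mathcal U=\begin{bmatrix}\partial-A(\theta)&-B(\theta)\\C_{\rm f}&D_{\rm f}\end{bmatrix}$$
*has a two-sided inverse that is a differential operator of order at most $n$ with smooth coefficients. Thus $h=C_{\rm f}x+D_{\rm f}u$ is a flat output of $\dot x=A(\theta)x+B(\theta)u$ on all of $\mathcal I$.*

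*Proof.* Evaluate the matrices of Algorithm 1 and Lemma 3.1 along $\theta$, and put
$$N_*=N_0/c,\qquad H_*=\hat B^\top/c,\qquad Y_*=W^{1/2}Y=\sum_{k<n}A^kBH_*N_*^k.$$
Then $Y_*N_*=NY_*$ and $H_*=HY_*$.

We first modify $\partial$ so that it respects the triangular structure of $N_*$. The device is the quasi-adiabatic continuation of [9]. Let $\Phi=\frac12\log V$, with eigenvalues $\ell_i=\log\sigma_i$, and let $\gamma=\frac1n\log\frac32$. For parameters near $\mathcal K$, all $|\ell_i-\ell_j|$ are bounded by some $\beta>\gamma$. Choose a smooth, compactly supported real function $f$ with $f(x)=1/x$ for $\gamma\le|x|\le\beta$. In an eigenbasis of $\Phi$, define
$$\Omega_{ij}=f(\ell_i-\ell_j)\,\dot\Phi_{ij},\qquad\nabla=\partial+\Omega.$$
Writing $f$ as a Fourier integral, as in (3.5), shows that $\Omega$ is a smooth function of $(\theta,\dot\theta)$.

Fix $t_0$ and split the ordered eigenvalues of $\Phi(t_0)$ at every gap larger than $\gamma$. This gives $q\le n$ groups, each of diameter at most $(n-1)\gamma<\log\frac32$. Near $t_0$, the gaps stay larger than $\gamma$ and the diameters stay smaller than $\log\frac32$. The spectral projection $\Pi_a$ onto the lowest $a$ groups is smooth there, with $\Pi_0=0$ and $\Pi_q=I$. Since $\varphi$ vanishes on $(0,3/2]$,
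$$N_*\Pi_a=\Pi_{a-1}N_*\Pi_a. \tag{5.1}$$

Let $\pi_i\in\{0,1\}$ be the diagonal entries of $\Pi=\Pi_a$ in an eigenbasis of $\Phi$. Differentiating $\Phi\Pi=\Pi\Phi$ gives $(\ell_i-\ell_j)\dot\Pi_{ij}=(\pi_i-\pi_j)\dot\Phi_{ij}$. Differentiating $\Pi^2=\Pi$ gives $\dot\Pi_{ij}=0$ when $\pi_i=\pi_j$. Hence $\dot\Pi=\Pi\Omega-\Omega\Pi$, that is,
$$\nabla\Pi_a=\Pi_a\nabla. \tag{5.2}$$
Equations (5.1) and (5.2) imply $(N_*\nabla)^n=0$ near $t_0$, and thus on $\mathcal I$.

For a smooth matrix function $Z$, put
$$\mathcal A(Z)=AZN_*-\tfrac{\mathrm d}{\mathrm dt}(ZN_*)+ZN_*\Omega.$$
As an identity of operators,
$$\mathcal A(Z)=ZN_*\nabla-(\partial-A)\circ ZN_*. \tag{5.3}$$
If $Z\Pi_{a-1}=0$ near $t_0$, then $ZN_*\Pi_a=0$ by (5.1), and $\mathcal A(Z)\Pi_a=0$ by (5.2) and (5.3). Therefore $\mathcal A^n=0$, and
$$Z:=\sum_{k<n}\mathcal A^k(BH_*)$$
satisfies $Z=BH_*+\mathcal A(Z)$. By (5.3),
$$(\partial-A)\circ ZN_*-BH_*=Z(N_*\nabla-I).$$

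Both $Z$ and
$$T=\begin{bmatrix}ZN_*&G\\H_*&I\end{bmatrix}$$
are smooth functions of $\Lambda_{n+1}(\theta)$. When the derivatives of $\theta$ vanish, $Z=Y_*$ and $T=\left[\begin{smallmatrix}N&G\\H&I\end{smallmatrix}\right]\operatorname{diag}(Y_*,I)$. These matrices are invertible by (3.10) and (3.2). By compactness of $\mathcal K$, they remain invertible when the derivatives are bounded by a sufficiently small $\delta$.

Set $[\,C_{\rm f}\ \ D_{\rm f}\,]=[\,0\ \ I\,]T^{-1}$. Then
$$\mathcal U\circ T=\begin{bmatrix}Z(N_*\nabla-I)&(\partial-A)\circ G-B\\0&I\end{bmatrix}.$$
The upper left block has the inverse $-\sum_{k<n}(N_*\nabla)^kZ^{-1}$, of order at most $n-1$. Block triangular inversion completes the proof. ∎

## 6. Numerical aspects

We finally bound the embedding of Section 3. In the normalized time scale and state coordinates of Algorithm 1, it becomes
$$\hat{\mathcal U}(z)=\operatorname{diag}(c^{-1}W^{-1/2},I)\;\mathcal U(cz)\;\operatorname{diag}(W^{1/2},I).$$
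This is the pencil of Lemma 3.1 for $(\hat A,\hat B,\hat N,\hat H)$ with $c=1$.

**Theorem 6.1.** *For every $(A,B)\in\Sigma_{n,m}$ and every $c>5n\rho(A)$,*
$$\|\hat{\mathcal U}\|_\infty\le17\,n^{1/2},\qquad\|\hat{\mathcal U}^{-1}\|_\infty\le61\,n^{3/2}.$$

*Proof.* Let $|z|=1$, and put $R_0=(I-zN_0)^{-1}$ and $R_1=(I-z\hat A^\top)^{-1}$. By (3.8),
$$\|R_0\|\le\tfrac54n,\qquad\|N_0R_0\|\le\tfrac54n,\qquad\|ER_0\|\le\tfrac12.$$
Since $R_0=R_1(I+zER_0)$, we have $\|R_1\|\le\frac52n$. From (3.7),
$$R_1^*\hat B\hat B^\top R_1=R_1+R_1^*-I,$$
so $\|\hat B^\top R_1\|\le\sqrt{5n}$. At $z=1$ this shows that $\hat G=(I-\hat A)^{-1}\hat B$ has norm at most $\sqrt{5n}$.

Let $\hat R=(I-z\hat N)^{-1}=YR_0Y^{-1}$. By (3.10), $\|Y\|\le\frac32$ and $\|Y^{-1}\|\le2$. Hence
$$\|\hat H\hat R\|=\|\hat B^\top R_1(I+zER_0)Y^{-1}\|\le3\sqrt{5n},\qquad\|\hat N\hat R\|\le\tfrac{15}4n.$$

The first block row of $\hat{\mathcal U}(z)$ has norm at most $2$, by (3.7). The second is $[\,0\ \ I\,]+\hat H\hat R(1)[\,I-\hat A\ \ {-\hat B}\,]$. Thus $\|\hat{\mathcal U}(z)\|\le3+6\sqrt{5n}\le17\sqrt n$.

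By (3.1), the first block column of the inverse has norm at most $\frac{15}4n+3\sqrt{5n}\le10.5\,n$. The second is $\operatorname{col}(\hat G,I)+(z-1)\operatorname{col}(\hat N\hat R,\hat H\hat R)\hat G$, with norm at most $1+\sqrt{5n}+21n\sqrt{5n}$. The sum of these two bounds is at most $61n^{3/2}$. ∎

The bounds do not involve the controllability indices or the distance to a change of indices. If the normalized pair is perturbed to $[\,\hat A\ \ \hat B\,]+\Delta$, the unperturbed parameterization $\operatorname{col}(W^{-1/2}X(cz),U(cz))$ satisfies the perturbed state equation with a residual of at most $61n^{3/2}\|\Delta\|$ on the unit circle.

The normalization itself may be ill conditioned, so in the original coordinates the bounds acquire factors that depend on $c$ and $W$. We have not estimated the constant $\kappa$ in Theorem 4.1, and all statements concern exact arithmetic applied to possibly perturbed data.
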